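\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,xcolor,mdframed,xspace}
\usepackage{thm-restate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=violet]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Conjecture}{Conjecture}
\newcommand{\DC}{{\sf Decentralized Coloring}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bet}{\mathsf{Bet}}
\newcommand{\Sweep}{\mathsf{Sweep}}

\title{On the Degree Threshold of Decentralized Hypergraph Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the algorithm that repeatedly gives a random conflicted vertex a random one of $q$ colors. On graphs it is known to work beyond the range of the Lov\'asz Local Lemma. For all $k\ge3$ and $q\ge2$ we determine, up to logarithmic factors, the maximum degree $\Delta$ that it can handle on $k$-uniform hypergraphs from a worst-case start. The answer is $k^2q^2$, whereas the Local Lemma allows $q^{k-1}/(ek)$.

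If $\Delta\le k^2q^2/(C\ln^5(kq))$ for an absolute constant $C$, the algorithm needs $O(nk^2q^2)$ expected recolorings from every start. On some colorable hypergraphs with $\Delta=O(k^2q^2\ln(kq))$, it needs exponentially many from an adversarial start. When $k\ge C\ln(kq)$, the expected number can be exponential from a random start too. For $k$-SAT we obtain the threshold $k^2$, again up to logarithmic factors, from both kinds of start.
\end{abstract}

\section{Introduction}

A coloring of a hypergraph is proper if no edge is monochromatic. By the Lov\'asz Local Lemma~\cite{EL}, a $k$-uniform hypergraph of maximum degree $\Delta\le q^{k-1}/(ek)$ has a proper $q$-coloring. The Moser--Tardos algorithm~\cite{MT} finds one by repeatedly recoloring all vertices of a monochromatic edge.

That step requires the vertices of an edge to act together. In the \emph{conflict detection model}~\cite{Motskin,DBL}, which comes from wireless channel selection, a vertex does not even know its edges. It sees its own color and one more bit, which says whether it is \emph{conflicted}, that is, whether it lies in a monochromatic edge. Bhartia et al.~\cite{iq} proposed the following algorithm for graphs, and it makes equal sense for hypergraphs.

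\begin{mdframed}[backgroundcolor=gray!20,linecolor=white]
\noindent\underline{\DC} ($H=(V,E)$, $q$)
\begin{enumerate}
\item Start from a uniformly random coloring $\chi:V\to[q]$.\label{s1}
\item Select a conflicted vertex $v$ uniformly at random. If there is none, stop.\label{s2}
\item Replace $\chi(v)$ by a uniformly random color in $[q]$ and return to Step~\ref{s2}.
\end{enumerate}
\end{mdframed}

Following Chakrabarty and de Supinski~\cite{CdS}, we speak of an \emph{adversarial start} or an \emph{adversarial order} when an adversary makes the choice in Step~\ref{s1} or Step~\ref{s2}, respectively. They proved that on an $n$-vertex graph with $q=\Delta+1$, the algorithm needs $O(n\Delta)$ expected recolorings against both adversaries. For random order they conjectured $O(n\log\Delta)$, which Bertschinger et al.~\cite{BLM} proved. Chakrabarty and de Supinski also noted that the algorithm is a close relative of Moser--Tardos, yet succeeds where the Local Lemma does not apply. This raises the question we answer here: does the algorithm keep up with the Local Lemma on larger constraints, and if not, how far does it get? For adversarial order the answer is easy.

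\begin{Example}\label{ex:order}
With an adversarial start and order, \DC converges on all $k$-uniform hypergraphs of maximum degree $\Delta$ if and only if $\Delta<q$.

Indeed, a conflicted vertex lies in at least one monochromatic edge before it recolors, and in at most $\Delta/q$ afterwards in expectation. So the number of monochromatic edges drifts down when $\Delta<q$. Conversely, let $v$ lie in $q$ otherwise disjoint edges, and give the other vertices of the $c$-th edge color $c$. The adversary can select $v$ forever.
\end{Example}

For random order, the answer is neither $q$ nor the Local Lemma bound. Throughout, $\ell=\ln(kq)$, and $C$ is a sufficiently large absolute constant. Hidden constants are absolute, and $o(1)$ refers to $n\to\infty$ with $k$ and $q$ fixed. Our first contribution is a lower bound, proved in Section~\ref{sec:adv}.

\begin{restatable}{theorem}{lowerbd}\label{thm:lower}
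For all $k\ge3$ and $q\ge2$ there are arbitrarily large $q$-colorable $k$-uniform hypergraphs of maximum degree $O(k^2q^2\ell)$ on which \DC, with an adversarial start and random order, needs $2^{\Omega(n/(kq)^2)}$ recolorings with probability $1-o(1)$.
\end{restatable}

Our second and main contribution, proved in Section~\ref{sec:upper}, is that this degree is best possible up to logarithmic factors.

\begin{restatable}{theorem}{upperbd}\label{thm:upper}
Let $k\ge3$ and $q\ge2$. On every $k$-uniform hypergraph of maximum degree $\Delta\le k^2q^2/(C\ell^5)$, \DC with an adversarial start and random order finds a proper coloring in $O(nk^2q^2)$ expected recolorings. If $k\ge C\ell$, then $\Delta\le k^2q^2/(C\ell^2)$ suffices.
\end{restatable}

Thus, for every fixed $k\ge3$, the algorithm needs $\Delta^{1/2+o_\Delta(1)}$ colors to be efficient from every start, while Moser--Tardos needs $O(\Delta^{1/(k-1)})$. With two colors it handles degree about $k^2$, while Moser--Tardos handles about $2^k/k$.

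\begin{Remark}\label{rem:heuristic}
Here is a heuristic for the value $k^2q^2$. Let conflicted vertices recolor at rate $1$. Suppose the vertices come in groups of $k-1$, each group lies in $\Delta$ edges, and a typical group is monochromatic except for one stray vertex. A monochromatic group then puts about $\Delta/(kq)$ stray vertices in conflict. It lasts for time about $1/k$, and recoloring a stray vertex restores that vertex's group with probability $1/q$. So each monochromatic group produces about $\Delta/(k^2q^2)$ new ones.
\end{Remark}

Our third contribution removes the adversarial start when the edges are large.

\begin{restatable}{theorem}{randombd}\label{thm:random}
If $k\ge C\ell$, there are arbitrarily large $q$-colorable $k$-uniform hypergraphs of maximum degree $O(k^2q^2\ell)$ on which \DC, with a random start and random order, needs $2^{\Omega(n/(kq)^2)}$ expected recolorings.
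\end{restatable}

Finally, the algorithm applies to $k$-SAT, with exactly $k$ distinct variables per clause. There it resamples a uniformly random variable among those that occur in violated clauses.

\begin{theorem}\label{thm:sat}
Let $k\ge3$.
\begin{enumerate}
\item[(a)] If every variable occurs in at most $k^2/(C\ln^2k)$ clauses, the algorithm finds a satisfying assignment in $O(nk^2)$ expected steps from every start.
\item[(b)] There are $c_k>0$ and arbitrarily large satisfiable formulas with $O(k^2\ln k)$ occurrences per variable on which, from a random start, it needs $2^{c_kn}$ steps with probability at least $0.99$.
\end{enumerate}
\end{theorem}

We do not close the logarithmic gap, and we have no random start lower bound for $k<C\ell$. We expect that neither the logarithms nor the start matter.

\begin{Conjecture}\label{conj}
For $k\ge3$ and $q\ge2$, the largest degree up to which \DC always takes polynomial expected time is $\Theta(k^2q^2)$, from a random start as well as an adversarial one.
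\end{Conjecture}

\section{Decentralized Coloring Above the Threshold}

In this section every conflicted vertex recolors at rate $1$ in continuous time. The resulting sequence of recolorings is distributed as in \DC. By a Chernoff bound, the probability that conflicts exist throughout a given interval of length $t$, yet fewer than $t/2$ recolorings occur, is at most $e^{-t/8}$. So it suffices to keep conflicts alive for a long time.

\subsection{Adversarial Start, Random Order}\label{sec:adv}

We first turn Remark~\ref{rem:heuristic} into a construction.
\lowerbd*

Let $\alpha=1/(24kq)$ and $M=\lceil 3\alpha^{-1}\ln(e/\alpha)\rceil=O(kq\ell)$. For each $N$, fix a bipartite graph $\Gamma_N$ with $N$ nodes per side and maximum degree at most $M$, which has an edge between any two sets of at least $\alpha N$ nodes on opposite sides. Such a graph exists: with $a=\lceil\alpha N\rceil$, a union of $M$ random perfect matchings fails with probability at most
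\[
\binom Na^2(1-a/N)^{aM}\le (e/\alpha)^{2a}e^{-\alpha aM}<1 .
\]

A \emph{layer of size $N$} has $q+1$ \emph{classes}, numbered $0,\dots,q$. Each class consists of $N$ disjoint \emph{groups} of $k-1$ vertices. To \emph{link} one set of $N$ groups to another, identify them with the left and right sides of $\Gamma_N$. Then add the edge $g\cup\{v\}$ whenever a left group $g$ is adjacent to a right group containing $v$. Inside a layer, we link every class $c\ge1$ to every class $c'\ne c$.

The hypergraph for Theorem~\ref{thm:lower} is a single layer. Its maximum degree is at most $kqM=O(k^2q^2\ell)$. It is colorable, since every edge contains a group and we can use two colors in each group.

A vertex of class $c$ is \emph{right} if it has color $c$, and \emph{wrong} otherwise. In particular, vertices of class $0$ are always wrong. A group is \emph{intact} if all its vertices are right. Consider the condition
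\begin{equation}\label{eq:star}
\text{no group of a class $c\ge1$ is monochromatic in a color other than $c$.}\tag{$*$}
\end{equation}
While \eqref{eq:star} holds, \emph{a right vertex is conflicted only if its own group is intact}. So the number of wrong vertices in a group can increase only from $0$ to $1$. As $k\ge3$, a group that has a right vertex keeps one.

A group of class $c'$ is \emph{covered} if, for every color $c\neq c'$, it is adjacent to an intact left group of class $c$ in some link. All wrong vertices of a covered group are conflicted. Let $I_c$ be the number of intact groups of class $c$. We call a layer of size $N$
\begin{itemize}
\item \emph{served} if in each class all but at most $q\alpha N$ groups are covered;
\item \emph{tidy} if in each class $c\ge1$ at most $N/4$ groups have two or more wrong vertices;
\item \emph{healthy} if $I_c\ge\alpha N$ for all $c\ge1$;
\item \emph{strong} if it is tidy and $I_c\ge2\alpha N$ for all $c\ge1$.
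\end{itemize}
A healthy layer is served, by the choice of $\Gamma_N$. A served layer has conflicted vertices in class $0$. A tidy layer stays tidy while \eqref{eq:star} holds. Put $\delta(N)=3kqN2^{-\alpha N}$.

\begin{lemma}\label{lem:stay}
Start from a coloring in which a layer of size $N$ is strong. The probability that it stops being healthy within time $2^{\alpha N}$, with \eqref{eq:star} holding until then, is at most $\delta(N)$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the generator of the process. We claim that whenever \eqref{eq:star} holds and the layer is served and tidy, every $c\ge1$ satisfies
\begin{equation}\label{eq:gen}
\mathcal L\,2^{-I_c}\le-\frac N{8q}\,2^{-I_c}+2kN\,2^{-3\alpha N}.
\end{equation}
If $I_c$ increases at rate $r_+$ and decreases at rate $r_-$, the left side equals $2^{-I_c}(r_--r_+/2)$. We always have $r_-\le kI_c\le kN$, which proves \eqref{eq:gen} when $I_c>3\alpha N$. Otherwise $r_-\le3\alpha kN=N/(8q)$. Moreover, at least $(1-3\alpha-\frac14-q\alpha)N\ge N/2$ groups of class $c$ are covered and have exactly one wrong vertex. Each becomes intact at rate $1/q$, so $r_+\ge N/(2q)$, and \eqref{eq:gen} follows.

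Now stop the process at time $2^{\alpha N}$, or earlier if the layer stops being healthy or \eqref{eq:star} fails. By \eqref{eq:gen}, the final value of $\sum_{c\ge1}2^{-I_c}$ has expectation at most $q2^{-2\alpha N}+2kqN2^{-2\alpha N}\le\delta(N)2^{-\alpha N}$. This sum exceeds $2^{-\alpha N}$ if the layer is not healthy, so Markov's inequality gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Start with all groups of classes $1,\dots,q$ intact. Each of them always keeps a right vertex, so \eqref{eq:star} holds forever. By Lemma~\ref{lem:stay}, conflicts persist for time $2^{\alpha N}$ with probability $1-o(1)$. Since $n=(q+1)(k-1)N$, we have $\alpha N=\Omega(n/(kq)^2)$.
\end{proof}

\subsection{Random Start, Random Order}

Our plan is to let a small layer, which is strong by chance, make larger and larger layers strong.
\randombd*

Take layers $0,\dots,J$ of sizes $N_j=2^jN_0$, where $N_0\ge6q$ and $2^{\alpha N_0}\ge20kq$. Keep the links inside each layer. For $j<J$, also link every class $c\ge1$ of layer $j$ to both halves of every class $c'\ne c$ of layer $j+1$. The hypergraph is still colorable, its maximum degree is at most $3kqM$, and $n\le3kqN_J$. If layer $j$ is healthy, then layers $j$ and $j+1$ are both served. Lemma~\ref{lem:stay} and its proof apply to each layer unchanged.

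\begin{lemma}\label{lem:grow}
Start from any coloring and consider a layer of size $N\ge6q$. The probability that \eqref{eq:star} holds and the layer is served throughout $[0,20kq]$, but it is not strong at time $20kq$, is at most $\delta(N)$.
\end{lemma}

\begin{proof}
Kill the process when \eqref{eq:star} fails or the layer is not served. Fix a class $c\ge1$, and let $X$ count its wrong vertices beyond the first in each group. Then $X\le kN$, and $X$ never increases. While more than $N/4$ groups of the class have two or more wrong vertices, $X$ decreases at rate at least $(\frac14-q\alpha)N/q\ge N/(5q)$. The probability that this lasts until time $10kq$ is at most $\Pr[\mathrm{Poisson}(2kN)\le kN]\le e^{-kN/4}$.

Suppose the layer is tidy at time $10kq$. Integrating \eqref{eq:gen} over the remaining time, the final expectation of $2^{-I_c}$ on the event of survival is at most $e^{-N}+16kq\,2^{-3\alpha N}$. So the process survives and ends with $I_c<2\alpha N$ with probability at most $17kq\,2^{-\alpha N}$. Summing both failure probabilities over $c$ gives at most $18kq^22^{-\alpha N}\le\delta(N)$.
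\end{proof}

Let $\mathcal S$ be the event that all groups of classes $1,\dots,q$ in layer $0$ start intact. Call a run \emph{long} if it has at least $2^{\alpha N_J}/2$ recolorings. Suppose that $\mathcal S$ occurs and \eqref{eq:star} always holds. Outside the failure events of Lemmas~\ref{lem:stay} and~\ref{lem:grow}, induction shows that layer $j$ is strong at time $20kqj$ and stays healthy for a further time $2^{\alpha N_j}$. Therefore
\begin{equation}\label{eq:chain}
\Pr[\text{\eqref{eq:star} always holds and the run is not long}\mid\mathcal S]\le\sum_{j\ge0}2\delta(2^jN_0)+\exp(-2^{\alpha N_0}/8)\le2^{-\alpha N_0/2},
\end{equation}
once $N_0$ is large enough in terms of $k$ and $q$.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Fix $J$ with $(kq)^5\le2^J<2(kq)^5$, and let $N_0\to\infty$. Then $\Pr[\mathcal S]\ge2^{-kq^2N_0}\ge2^{-\alpha N_J/10}$.

Sample in advance the sequence of colors that each vertex will receive, beginning with its initial color. Let $\mathcal G$ be the following event: for every group of a class $c\ge1$ and every color $c'\neq c$, some vertex of the group has its first $c$ before its first $c'$. On $\mathcal G$, condition \eqref{eq:star} always holds. Indeed, the first group to violate it has never had a right vertex, so all its vertices drew their common color before $c$.

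Given $\mathcal S$, the groups meet the requirement of $\mathcal G$ independently, each with probability at least $1-q2^{1-k}$. Since $k\ge C\ell$,
\[
\Pr[\mathcal G\mid\mathcal S]\ge(1-q2^{1-k})^{2qN_J}\ge2^{-8q^22^{-k}N_J}\ge2^{-\alpha N_0/10}.
\]
By \eqref{eq:chain}, the run is long with probability at least $2^{-\alpha N_J/10}(2^{-\alpha N_0/10}-2^{-\alpha N_0/2})$. For large $N_0$, the expected number of recolorings is therefore at least $2^{\alpha N_J/2}=2^{\Omega(n/(kq)^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}(b)]
Take $q=2$. Replace each edge $g\cup\{v\}$ by the clause which forbids all its variables to equal the class of $g$. Now a right variable is conflicted only if its group is intact, under \emph{every} assignment. This was our only use of \eqref{eq:star}, so \eqref{eq:chain} holds with that condition deleted.

Fix a large $N_0=N_0(k)$ and let $J\to\infty$. The run is long with probability at least $\varepsilon=2^{-2kN_0-1}$, which does not depend on $J$. Disjoint copies of the formula evolve independently in continuous time. Among $\lceil5/\varepsilon\rceil$ copies, one has a long run with probability at least $1-e^{-5}>0.99$.
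\end{proof}

\section{Decentralized Coloring Below the Threshold}\label{sec:upper}

We now prove the upper bound.
\upperbd*

As in~\cite{iq,CdS,BLM}, we use a potential. Suppose $\Phi$ takes values in an interval of length $R$, and drops by at least $\eta>0$ in expectation at every recoloring. Then the number $T$ of recolorings satisfies $\eta\,\E\min(T,t)\le R$ for all $t$, and so
\begin{equation}\label{eq:drift}
\E T\le R/\eta .
\end{equation}
The number of monochromatic edges will not do, since it can grow in expectation once $\Delta>q$. Our potential instead measures how well the current coloring can be guessed. It sums over all ways of placing bets on the colors of the vertices, with a price for each action taken. A monochromatic edge allows many right guesses at a low price. So conflicted vertices tend to carry winning bets, and recoloring them destroys value.

\subsection{The Potential}

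Give every vertex a \emph{state}, initially \emph{blank}. Each state has a \emph{payoff} function from $[q]$ to a fixed interval $[f_{\min},f_{\max}]\subset(0,\infty)$. We also have a finite set of \emph{pieces}. A piece $p$ has a nonempty \emph{support} $S(p)\subseteq V$ and a \emph{weight} $z(p)>0$. It rewrites the states in $S(p)$ by a rule that reads only those states.

A word of pieces acts from left to right, and its weight is the product of their weights. Two words are equivalent if one can be turned into the other by swapping adjacent pieces with disjoint supports. An equivalence class is called a \emph{heap}~\cite{CF,Viennot}. The final states depend only on the heap $h$. Let $f_{h,v}$ be the resulting payoff function of $v$, and define
\[
f_h(\chi)=\prod_{v}f_{h,v}(\chi(v)),\qquad Z(\chi)=\sum_hz(h)f_h(\chi),
\]
where the sum includes the empty heap. When $Z$ is finite, the values of $\ln Z$ lie in an interval of length $n\ln(f_{\max}/f_{\min})$.

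Fix a coloring $\chi$ whose set $W$ of conflicted vertices is nonempty. Let $\E_h$ denote expectation over a heap drawn with probability $z(h)f_h(\chi)/Z(\chi)$. For a word $g$ and a vertex $v$, put
\[
R_g=\frac{f_{hg}(\chi)}{f_h(\chi)},\qquad \rho_v=\frac{\frac1q\sum_cf_{h,v}(c)}{f_{h,v}(\chi(v))}.
\]
Thus $R_g$ is the gain from appending $g$ to $h$, and $\rho_v$ is the expected gain from recoloring $v$.

\begin{lemma}\label{lem:heap}
Suppose there is $a>0$ such that $\sum_{p:\,v\in S(p)}z(p)e^{a|S(p)|}\le a$ for every vertex $v$. Then $Z$ is finite, and the following hold.
\begin{enumerate}
\item[(i)] Every word $g$ satisfies $\E_h[z(g)R_g]\le1$, and hence $\E_h\ln R_g\le\ln(1/z(g))$.
\item[(ii)] If $\chi'$ is the coloring after one step, then $\E\ln Z(\chi')-\ln Z(\chi)\le\frac1{|W|}\E_h\sum_{v\in W}(\rho_v-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give an occurrence of a piece in a word level $1$ if it meets no later piece. Otherwise its level is one more than the largest level of a later piece that it meets. Let $P_i$ be the set of pieces of level $i$. The pieces of $P_i$ have disjoint supports, and every piece of $P_{i+1}$ meets one of $P_i$. Sorting by decreasing level gives an equivalent word, so the sequence $P_1,P_2,\dots$ determines the heap.

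Put $\mu(p)=z(p)e^{a|S(p)|}$. We claim that the sequences of length at most $t$ with a given $P_1$ have total weight at most $\prod_{p\in P_1}\mu(p)$. This is clear for $t=1$. For larger $t$, sum the inductive bound over all possible $P_2$, including the empty set. The continuations have total weight at most
\[
\prod_{p'\text{ meets }P_1}(1+\mu(p'))\le\exp\Big(a\sum_{p\in P_1}|S(p)|\Big),
\]
which proves the claim. So $\sum_hz(h)$, and with it $Z$, is finite.

Deleting the last occurrence of a given piece respects equivalence of words, so $h\mapsto hg$ is injective. Hence $\sum_hz(h)z(g)f_{hg}(\chi)\le Z(\chi)$, and (i) follows with Jensen's inequality. For (ii), note that $\E Z(\chi')/Z(\chi)=\frac1{|W|}\E_h\sum_{v\in W}\rho_v$, and use $\ln x\le x-1$.
\end{proof}

\subsection{Large Edges}

Here we work in a more general setting. A \emph{literal} is a pair $(v,c)$ of a vertex and a color. A \emph{constraint} is an ordered list of $k$ literals on distinct vertices. It is \emph{violated} if $\chi(v)=c$ for all its literals, and a vertex is conflicted if it occurs in a violated constraint. An edge of a hypergraph amounts to $q$ constraints, and a clause amounts to one.

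\begin{lemma}\label{lem:large}
Let $\Lambda=10\ell$. Suppose that $k\ge2^{14}\Lambda$, and that every literal lies in at most $\Delta$ constraints, where $1\le\Delta\le k^2q^2/(2^{25}\Lambda^2)$. Then $\E T\le256\,n\Delta$ from every start.
\end{lemma}

Set
\[
z=e^{-\Lambda},\qquad b=4\Lambda/k,\qquad \beta=64\Lambda,\qquad \tau=\lceil q^2/16\rceil .
\]
A state is either blank or a \emph{bet}. A bet has a \emph{target} color, an \emph{age} $t\in\{0,\dots,\tau-1\}$ and a \emph{profile} $\phi:[q]\to[\frac12,1]$. Its payoff function is $e^{b(1-t/\tau)}\phi$. We regard a blank as having age $\tau$ and profile $1$, so its payoff is $1$. A \emph{fresh} bet has age $0$, and its profile is $1$ at the target and $\frac12$ elsewhere.

If $v$ carries a bet whose target is not $c$, then \emph{inspecting} the literal $(v,c)$ replaces $\phi(c)$ by the mean $\bar\phi$ of the profile and adds one to the age. A bet that reaches age $\tau$ becomes blank. In all other cases an inspection does nothing. An inspection thus collects in advance the gain from recoloring $v$ away from $c$. One factor $q$ in the threshold comes from the fact that a bet can absorb about $q^2$ inspections, rather than $q$, before its profile flattens.

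\begin{lemma}\label{lem:profile}
Inspections never decrease any value of a profile. Every bet obtained from a fresh one by inspections satisfies $\phi(c)\le\bar\phi\le15/16$ for all colors $c$ other than its target.
\end{lemma}

\begin{proof}
For $c$ other than the target, let $d_c=\bar\phi-\phi(c)$. These numbers sum to $m:=1-\bar\phi\le\frac12$. Initially $d_c=1/(2q)$. Inspecting a color with $d_c=d$ raises $\bar\phi$ by $d/q$, sets $d_c$ to $d/q$, and adds $d/q$ to the other numbers. So they all stay nonnegative, and it remains to show $m\ge1/16$.

The sum $Q=\sum d_c^2$ starts below $1/(4q)$. The inspection changes it by
\[
-d^2+\frac{2d(m-d)}q+\frac{(q-1)d^2}{q^2}\le-d^2+\frac dq .
\]
Let $D$ be the sum of the values $d$ over $t\ge1$ inspections. Since $Q\ge0$, Cauchy--Schwarz gives $D^2/t\le1/(4q)+D/q$. Hence $D\le t/q+1/4$, which also holds for $t=0$. As $t<q^2/16$ and $q\ge2$,
\[
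m=\frac12-\frac1{2q}-\frac Dq\ge\frac12-\frac3{4q}-\frac1{16}\ge\frac1{16}.\qedhere
\]
\end{proof}

There are two kinds of pieces, all of weight $z$.
\begin{itemize}
\item For a constraint $A$, the piece $\Bet(A)$ gives $v$ a fresh bet with target $c$, for every $(v,c)\in A$. Its support is the vertex set of $A$.
\item For a constraint $A$ and $i\in[k]$, the piece $\Sweep(A,i)$ looks at all constraints $B$ whose $i$-th literal belongs to $A$. Its support is the union of their vertex sets. Say that a literal $(v,c)$ \emph{disagrees} if $v$ carries a bet whose target is not $c$. The piece lists the disagreeing literals of those $B$ that have at most $\beta$ of them. It then inspects each listed literal once, in a fixed order.
\end{itemize}
Supports have size at most $k^2\Delta$, and a vertex lies in at most $q\Delta+kq\Delta^2\le2kq\Delta^2$ of them. Since $\Delta\le k^2q^2$, we have $z=(kq)^{-10}\le1/(2ek^3q\Delta^3)$. So Lemma~\ref{lem:heap} applies with $a=1/(k^2\Delta)$.

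\begin{proof}[Proof of Lemma~\ref{lem:large}]
Fix $\chi$. Choose a maximal sequence $A_1,\dots,A_r$ of violated constraints in which each has at least $k/2$ vertices outside the earlier ones. Let $U$ be the set of their vertices, so that $rk/2\le|U|\le rk$. Every violated constraint has more than $k/2$ vertices in $U$, and each vertex lies in at most $\Delta$ violated constraints. Hence at most $2r\Delta$ constraints are violated, and
\begin{equation}\label{eq:W}
|W|\le2rk\Delta .
\end{equation}
Call a bet at $v$ \emph{winning} if its target is $\chi(v)$, and \emph{losing} otherwise. By Lemma~\ref{lem:profile}, a winning bet has $\rho_v\le15/16$ and a losing bet has $1\le\rho_v\le2$. A blank has $\rho_v=1$.

A piece $\Bet(A)$ with $A$ violated gives its vertices the largest possible payoff, $e^b$. It therefore lowers no payoff. It multiplies the payoff of a blank by $e^b$, and that of a losing bet by at least $16/15\ge e^{1/16}\ge e^b$.

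\medskip\noindent\emph{There are many winning bets.}
Apply Lemma~\ref{lem:heap}(i) to $\Bet(A_1)\cdots\Bet(A_r)$. The expected number of vertices of $U$ without a winning bet is at most $r\Lambda/b=rk/4$. So $U$ carries at least $rk/4$ winning bets in expectation, and
\begin{equation}\label{eq:win}
\E_h\sum_{v\in W\text{ winning}}(\rho_v-1)\le-\frac{rk}{64}.
\end{equation}

\noindent\emph{Losing bets gain little.}
Starting from the states given by $h$, keep applying $\Bet(B)$ to a violated constraint $B$ that has more than $\beta$ losing bets, until there is none. Let $\mathcal B=\mathcal B(h)$ be the set of constraints used, and let $X\ge\beta|\mathcal B|$ be the number of losing bets overwritten. Let $L\subseteq W$ be the set of conflicted vertices that still carry losing bets. For $i\in[k]$ consider the word
\[
g(\mathcal B,i)=\Big(\prod_{B\in\mathcal B}\Bet(B)\Big)\,\Sweep(A_1,i)\cdots\Sweep(A_r,i).
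\]
The product is taken in a fixed order. The order does not affect the states, since all these pieces write fresh winning bets.

We first bound the gain from below, for a fixed $h$ and a uniformly random $i$. The $\Bet$ pieces contribute at least $X/16$ to $\ln R_{g(\mathcal B,i)}$. The sweeps create no bets and lower no profile. For $v\in L$, fix a violated constraint $B$ containing $v$. It has at most $\beta$ disagreeing literals throughout the sweeps. With probability at least $1/2$, its $i$-th literal belongs to one of $A_1,\dots,A_r$. In that case either $(v,\chi(v))$ is inspected or $v$ becomes blank. Either way, the profile value at $\chi(v)$ ends up at least the original mean, so it grows by a factor of at least $\rho_v$.

The only loss comes from aging, which costs at most $b/\tau$ per inspection. The $k$ literals of $A_j$ have at most $k\Delta$ occurrences in total, so $\Sweep(A_j,i)$ makes at most $\beta\Delta$ inspections on average over $i$. Using $\ln\rho\ge(\rho-1)/2$ on $[1,2]$, we get
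\begin{equation}\label{eq:gain}
\E_i\ln R_{g(\mathcal B,i)}\ge\frac X{16}+\frac14\sum_{v\in L}(\rho_v-1)-\frac{r\beta\Delta b}\tau .
\end{equation}

Next we bound the gain from above, for a fixed $i$. The set $\mathcal B$ depends on $h$. We therefore multiply the inequality of Lemma~\ref{lem:heap}(i) for $g(\mathcal B',i)$ by $z^{|\mathcal B'|}$, and sum over all sets $\mathcal B'$ of violated constraints. Keeping only the term $\mathcal B'=\mathcal B(h)$ gives
\[
\E_h\big[z^{2|\mathcal B|+r}R_{g(\mathcal B,i)}\big]\le(1+z)^{2r\Delta}\le e^r .
\]
By Jensen's inequality and $2\Lambda|\mathcal B|\le X/32$, we obtain $\E_h\ln R_{g(\mathcal B,i)}\le\E_hX/32+2r\Lambda$. Comparing with \eqref{eq:gain},
\begin{equation}\label{eq:lose}
\E_h\sum_{v\in W\text{ losing}}(\rho_v-1)\le\E_h\Big[X+\sum_{v\in L}(\rho_v-1)\Big]\le32r\Big(2\Lambda+\frac{\beta\Delta b}\tau\Big)\le\frac{rk}{128}.
\end{equation}
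The last step uses the two hypotheses: $2\Lambda\le k/2^{13}$, and $\beta\Delta b/\tau\le2^{12}\Delta\Lambda^2/(kq^2)\le k/2^{13}$.

By Lemma~\ref{lem:heap}(ii) together with \eqref{eq:W}, \eqref{eq:win} and \eqref{eq:lose}, the potential $\ln Z$ drops by at least $1/(256\Delta)$ per step in expectation. Its range has length at most $n(b+\ln2)\le n$. Now apply \eqref{eq:drift}.
\end{proof}

\subsection{Small Edges}

When $k$ is below a multiple of $\ell$, one edge is too small to pay for the pieces above. In this range we can afford to ignore the factor $k^2$.

\begin{lemma}\label{lem:small}
Let $k\ge3$ and $K=10^5\ln^{3/2}q$. If a $k$-uniform hypergraph has maximum degree $1\le\Delta\le q^2/(2K^2)$, then $\E T=O(nq)$ from every start.
\end{lemma}

Cover each edge by triples inside it, using each of its vertices at most twice. Let $\mathcal T$ be the set of all these triples, and put $\theta=q/K$. Every vertex lies in at most $2\Delta\le\theta^2$ triples of $\mathcal T$. A set $S$ of at least three vertices is \emph{connected} if the triples of $\mathcal T$ inside $S$ form a connected hypergraph on $S$. It is \emph{sparse} if at most $\theta|S|$ triples of $\mathcal T$ have two or more vertices in $S$. We will bet on sparse sets, and handle the others by counting monochromatic pairs.

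\begin{lemma}\label{lem:count}
A vertex $v$ lies in at most $16^s\theta^{s-1}$ sparse connected sets of size $s$.
\end{lemma}

\begin{proof}
We encode such a set $S$ by growing it from $S'=\{v\}$. If some unexamined triple has exactly two vertices in $S'$, examine the first one in a fixed order. Record one bit saying whether its third vertex is in $S$, and if so add that vertex to $S'$.

Suppose there is no such triple and $S'\ne S$. By connectivity, some vertex of $S'$ lies in a triple inside $S$ that is not contained in $S'$. Take the earliest added vertex with this property, and one such triple. Its other two vertices are outside $S'$, since otherwise it would have been examined and absorbed. Record the position of the vertex and the triple, and add the two new vertices.

Say the second rule is used $u$ times. Then the bit string has $j=s-1-2u$ ones. Its length is at most $\theta s$ by sparsity, so after padding with zeros there are at most $(\theta s)^j/j!\le e^s\theta^j$ possible strings. The recorded positions are nondecreasing, which leaves at most $2^{s+u}\le2^{3s/2}$ choices. The triples have at most $\theta^{2u}$ choices, and $u$ has at most $2^s$. The record determines $S$, and $2^{5/2}e<16$.
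\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $w=q/(8\ln q)$. The hypothesis forces $q\ge K$, so $2\le w\le q$. A state is now blank, with payoff $1$, or a bet on a color $c$, with payoff $w$ at $c$ and $1$ elsewhere. For every sparse connected set $S$ and every color $c$, there is a piece with support $S$ and weight $(e/w)^{|S|}$. It places a bet on $c$ at every vertex of $S$. By Lemma~\ref{lem:count},
\[
\sum_{p:\,v\in S(p)}z(p)e^{|S(p)|}\le K\sum_{s\ge3}\Big(\frac{16e^2\theta}w\Big)^s\le2K\Big(\frac{1000\ln q}K\Big)^3\le1 .
\]
So Lemma~\ref{lem:heap} applies with $a=1$.

Fix $\chi$. The monochromatic triples of $\mathcal T$ inside $W$ cover $W$. Their components partition $W$ into monochromatic connected sets. Let $W_1$ be the union of the sparse components, and let $W_2=W\setminus W_1$.

Apply Lemma~\ref{lem:heap}(i) to the word that bets on the true color of every sparse component. The expected number of vertices of $W_1$ without a winning bet is at most $|W_1|(\ln w-1)/\ln w$. So there are at least $|W_1|/\ln q$ winning bets in expectation. Every vertex has $\rho_v\le1+w/q$, and a winning bet has $\rho_v\le1/w+1/q\le\frac12+w/q$. Hence
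\begin{equation}\label{eq:sparse}
\E_h\sum_{v\in W}(\rho_v-1)\le\frac{|W|}{8\ln q}-\frac{|W_1|}{2\ln q}.
\end{equation}

Let $Y(\chi)$ be the sum, over all triples of $\mathcal T$, of the number of monochromatic pairs in the triple. A vertex lies in at most $2\theta^2$ pairs, counted with multiplicity. After it recolors, each of them is monochromatic with probability $1/q$. A component $S$ that is not sparse currently contains more than $\theta|S|$ monochromatic pairs. Therefore
\begin{equation}\label{eq:dense}
|W|\cdot\E[Y(\chi')-Y(\chi)]\le\frac{2\theta^2}q|W|-\theta|W_2| .
\end{equation}

Let $\Phi=\ln Z+Y/(2\theta\ln q)$. By Lemma~\ref{lem:heap}(ii), \eqref{eq:sparse} and \eqref{eq:dense}, its expected change is at most
\[
\frac1{\ln q}\Big(\frac18-\frac12+\frac1K\Big)\le-\frac1{4\ln q}.
\]
Since $0\le Y\le n\theta^2$, its range has length at most $n\ln q+n\theta/(2\ln q)$. By \eqref{eq:drift}, $\E T\le4n\ln^2q+2n\theta=O(nq)$.
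\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:sat}(a)]
We may assume that there is at least one edge or clause. In a hypergraph of maximum degree $\Delta$, every literal lies in at most $\Delta$ constraints. So Lemma~\ref{lem:large} proves Theorem~\ref{thm:upper}, including its last sentence, when $k\ge2^{14}\cdot10\ell$. For smaller $k$, the hypothesis gives $\Delta=O(q^2/(C\ell^3))$, and Lemma~\ref{lem:small} applies if $C$ is large enough.

Theorem~\ref{thm:sat}(a) is Lemma~\ref{lem:large} with $q=2$. Its hypothesis forces $k^2\ge C\ln^2k$, which makes $k$ large enough for the lemma.
\end{proof}

\section{Related Work}

The closest results are those of Bhartia et al.~\cite{iq}, Chakrabarty and de Supinski~\cite{CdS}, and Bertschinger et al.~\cite{BLM}, all for graphs. We know of no earlier degree bound for this algorithm on hypergraphs beyond the immediate one in Example~\ref{ex:order}. Duffy, Bordenave and Leith~\cite{DBL} formulated the one-bit model for general constraint satisfaction. Their algorithm uses memory and solves every satisfiable instance, with a time bound that is exponential in the number of variables.

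Selecting a random conflicted variable is also an old idea in local search. It appears in the min-conflicts heuristic of Minton et al.~\cite{Minton} and in the walk steps added to GSAT~\cite{SKC}. The walk of Papadimitriou~\cite{Pap} instead selects a violated clause and then one of its variables, which favors variables in many violated clauses. Coja-Oghlan and Frieze~\cite{COF} showed that this walk solves random $k$-SAT up to density $\Omega(2^k/k)$. Gao, He and Jiang~\cite{GHJ} separate it exponentially from Moser--Tardos on $3$-CNF formulas with bounded occurrences. Our construction exploits the difference between the two selection rules: a vertex of an intact group lies in many monochromatic edges, yet recolors no faster than a vertex in one.

Several of our tools are borrowed. Heaps are due to Cartier and Foata~\cite{CF} and Viennot~\cite{Viennot}. The hypothesis of Lemma~\ref{lem:heap} is of the Koteck\'y--Preiss type~\cite{KP}, and its finiteness argument follows the stable set sequences of Kolipaka and Szegedy~\cite{KS}. The idea that a violated constraint makes the coloring cheap to describe comes from Moser's entropy compression argument~\cite{Moser}. The function $Y$ is a weighted form of the conflicted edge count of~\cite{iq}. The graphs $\Gamma_N$ are standard expanders, and Lemma~\ref{lem:stay} follows the usual argument for the long survival of the contact process on an expander.

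\section{Conclusion and Discussion}

We studied \DC with random order on $k$-uniform hypergraphs, for $k\ge3$ and $q\ge2$. Up to factors logarithmic in $kq$, we showed the following.
\begin{itemize}
\item Below degree $k^2q^2$, it needs $O(nk^2q^2)$ expected recolorings from every start.
\item Above degree $k^2q^2$, it can need exponentially many from an adversarial start. If $k\ge C\ln(kq)$, this also holds in expectation from a random start.
\item For $k$-SAT the threshold is $k^2$ occurrences per variable, from either start.
\end{itemize}

The hard hypergraphs satisfy the Local Lemma condition whenever $k\ge4$ and $kq$ is large enough. So the success of \DC beyond the Local Lemma on graphs does not carry over to large constraints. Randomness of the order, on the other hand, becomes more valuable. For $(\Delta+1)$-coloring of graphs it is not needed for convergence~\cite{CdS}, while on hypergraphs it raises the feasible degree from $q$ to about $k^2q^2$.

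A natural first case of Conjecture~\ref{conj} is a random start with $k=4$ and $q$ large, where groups do become monochromatic in the wrong color. We also ask whether a few bits of memory per vertex are enough to reach the Local Lemma bound in the asynchronous conflict detection model.

\end{document}
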